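# WHERE HARD-EXAMPLE SELECTION BREAKS: A SHARP THRESHOLD AT THE PROBE'S ERROR RATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A classifier retrained on the examples that a probe finds hardest can end near chance although every label is correct and no class mean inverts. We locate this failure in noiseless binary classification: it begins when the retained fraction $p$ drops to the probe's error rate $\epsilon$. For the maximum-margin learner under any isotropic log-concave distribution in high dimension $d$, we determine the learning curve up to logarithmic factors when $n$ random examples are added to the hardest $pN$ of a pool of $N$. Above the threshold the error is $d/N$, as if nothing had been discarded. Below it the error is $\min\{1,d/n\}$, as if the hard examples had been discarded. At the threshold, unless $n$ is very small, it is the geometric mean $d/\sqrt{nN}$. Under Gaussian inputs, minimum-norm deep ReLU networks have the same threshold, even when the target and the probe are deep networks. For linear targets and probes, their error jumps from $1/2$ to the full-data rate. We also prove bounds at all stationary points of two-layer networks, and show that under a natural symmetry no learner can use the probe's mistakes to beat chance elsewhere. The model explains how a better probe and a random quota can both restore accuracy while moving a class-mean diagnostic in opposite directions.

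## 1 INTRODUCTION

A common way to prune data is to train a probe, keep the examples on which its loss is highest, and train a new model on them (Paul et al., 2021). This works at moderate retained fractions and fails badly at small ones (Zheng et al., 2023). We ask where the failure begins, how much accuracy it costs, and how much a quota of random examples recovers.

Anonymous (2027) give an explicit threshold in a Gaussian mixture. Below it, the selected class means change sides and a nearest-mean classifier learns the reverse of the Bayes rule. Their CIFAR-10 experiments show what is left to explain. Accuracy falls to 14% without any inversion of class means. Scoring later in probe training improves accuracy while moving the means closer to the competing class. A random quota also improves accuracy, but moves the means the other way. Their theory does not cover networks, and they ask whether different learners share a failure boundary.

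We study correctly labeled, separable data and learners that fit their training set. The boundary is then the probe's error rate $\epsilon$. For $p<\epsilon$, a loss ranking retains only mistakes, so the negated probe fits every hard example. Some damage is therefore to be expected. Our results show that the transition is all-or-nothing, and that a random quota does not make the hard examples useful below it.

**Table 1:** Test error of the maximum-margin learner up to logarithmic factors, with pool size $N$, quota $n$, and dimension $d$. The middle row assumes $n/N\ge\max\{1/d,\ d/(\epsilon N)\}^2$. Theorem 1 gives the full curve.

| Retained fraction | Test error | Equivalent number of random examples |
|---|---|---|
| $p\le0.99\,\epsilon$ | $\min\{1,d/n\}$ | $n$ |
| $p=\epsilon$ | $\min\{1,d/\sqrt{nN}\}$ | $\sqrt{nN}$ |
| $p\ge1.01\,\epsilon$ | $d/N$ | $N$ |

Our contributions are:

- Matching upper and lower bounds for top-loss selection with a random quota, for every isotropic log-concave input distribution (Theorem 1).
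- The same threshold for deep ReLU networks, bounds for all stationary two-layer networks, and an impossibility result for arbitrary learners and input distributions (Theorems 2–4).
- A proof that the two interventions move the class-mean margin in opposite directions, and two repairs with guarantees (Section 6).

## 2 RELATED WORK

**Theory of score-based pruning.** Sorscher et al. (2022) study a probe perceptron followed by a maximum-margin student, using the non-rigorous replica method. They predict that hard examples hurt when data are scarce and that an imperfect probe limits how far pruning helps. Dohmatob et al. (2025) prove exact asymptotics for ridge classifiers. Their rules, which they describe as subsuming the setting of Sorscher et al., use the unsigned margin and optionally *discard* the probe's mistakes. A loss ranking puts those mistakes first. Our threshold comes from this difference and persists with unlimited data.

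Ayed & Hayou (2023) prove general inconsistency results and propose random exploration with reweighting. Kolossov et al. (2024) analyze surrogate-based selection in generalized linear models, and Cui & Lu (2026) analyze two-stage fits that reuse data. The closest work is Anonymous (2027), from which we take the questions and the two interventions. Its quota formula concerns population class means. To our knowledge, none of these works gives the rates in Table 1 or an exact threshold for deep networks.

**Ideas we use.** That a band of width $O(\epsilon)$ around a good halfspace contains the informative examples is the basis of margin-based active learning (Balcan & Long, 2013). Our lossless regime for $p$ a large multiple of $\epsilon$ is in that spirit. The exact location of the transition, the lower bounds, and the quota law require new arguments. These use the dual-certificate idea of Candès & Tao (2005) and a restricted isometry theorem of Adamczak et al. (2011). Our repairs have precedents in Schapire's (1990) balancing of right and wrong examples and in Fithian & Hastie's (2014) use of the pilot model to correct a subsampled fit.

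## 3 SETUP

The pool consists of $N$ independent pairs $(x_i,y_i)$. Unless stated otherwise, $x\in\mathbb R^d$ has a log-concave density with mean zero and identity covariance, and $y=\operatorname{sign}(w^*\cdot x)$ for a unit vector $w^*$. The risk of a predictor is $R(f)=\Pr\{\operatorname{sign}f(x)\ne y\}$, with $\operatorname{sign}0=1$. We identify $w$ with $x\mapsto w\cdot x$ and write $Z_i=y_ix_i$.

The probe is a fixed unit vector $v$ at angle $\theta\in(0,\pi/4]$ from $w^*$, with error $\epsilon=R(v)$. The hard set $H$ contains the $pN\in\{1,\dots,N\}$ indices with the smallest $v\cdot Z_i$. Every strictly decreasing margin loss gives this ranking, as does the binary EL2N score. The quota $Q$ is an independent uniform subset of $n\in\{0,\dots,N\}$ indices. The learner receives $S=H\cup Q$ without weights. Put

$$L=\log N,\qquad M=\epsilon N,\qquad s=\min\{1,\ p/\epsilon-1\}.$$

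Thus $M$ is the expected number of probe mistakes and $s$ is the relative distance from the threshold. We write $a_\pm=\max\{\pm a,0\}$. The letters $c,C$ denote positive universal constants, $a\lesssim b$ means $a\le L^Cb$, and $a\approx b$ means $a\lesssim b\lesssim a$. Throughout, $N$ is large and, for a sufficiently large universal $C_0$,

$$L^{C_0}\le d\le M/L^{C_0}.\tag{1}$$

## 4 HARD EXAMPLES ARE LOSSLESS ABOVE THE PROBE'S ERROR RATE AND ADD NOTHING BELOW IT

Let $\hat w$ be the unit vector maximizing $\min_{i\in S}w\cdot Z_i$. Define

$$\mathcal E=\min\left\{1,\ \frac{d}{\sqrt{nN}}+\frac{1+d\,s_-^2+d^2/M}{n}\right\},$$

with $\mathcal E=1$ when $n=0$.

**Theorem 1** (Learning curve with a random quota)**.** *With probability at least $1-C/L$:*

- *(a)* ***At and below the threshold.*** *If $s\le L^{-3}\sqrt{d/M}$, then $R(\hat w)\approx\mathcal E$.*
- *(b)* ***Above the threshold.*** *If $s\ge L\sqrt{d/M}$, then $R(\hat w)\approx\min\{\mathcal E,\ d/(Ns^2)\}$.*

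*The upper bounds hold with probability $1-C/N$, simultaneously for all unit $w$ with $w\cdot Z_i\ge0$ on $S$. They remain valid if $v$ is computed from the pool before $Q$ is drawn.*

By (1), the interval of $s$ between the two cases shrinks to zero. Appendix A gives the proof, and we describe its mechanism here.

**The student tilts against the probe's error.** Choose coordinates with $w^*=e_1$ and $v=\cos\theta\,e_1+\sin\theta\,e_2$. Write $A=Z\cdot e_1>0$, $B=Z\cdot e_2$, and $\tau=\tan\theta$. If $t$ is the largest probe margin in $H$ and $\sigma=t/\sin\theta$, then

$$H=\{i:\ A_i+\tau B_i\le\tau\sigma\}.\tag{2}$$

Every mistake satisfies $A\le-\tau B$, so tilting toward $-e_2$ increases its margin. If $S$ contains only mistakes, then $\hat w$, being a nonnegative combination of the $Z_i$, satisfies $0\le\hat w\cdot w^*\le\sin\theta$. An accurate probe thus yields a student almost orthogonal to the truth. Once $\sigma>0$, the hard set includes points near the true boundary with $B>0$, and these block the tilt.

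**The quota limits the tilt.** Consider $w=e_1-\delta e_2+u$ with $u\perp e_1,e_2$. The tilt violates about $n\delta$ quota constraints, each by about $\delta$. The remaining coordinates can repair these violations at a cost of $|u|^2\approx n\delta^3/d$. The hard examples limit $|u|$. Below the threshold they allow $|u|\approx\delta|s|$, which gives $\delta\approx ds^2/n$. At the threshold they allow only $|u|^2\approx\delta d/N$, which gives $\delta\approx d/\sqrt{nN}$. The lower bound shows that margin maximization uses all of this freedom, up to logarithms.

## 5 NETWORKS SHARE THE THRESHOLD

**Deep networks switch at the same fraction.** Consider bias-free ReLU networks

$$f(x)=W_\ell(W_{\ell-1}\cdots(W_1x)_+\cdots)_+$$

of fixed depth and fixed hidden widths, each at least two. A *minimum-norm network* minimizes $\sum_j\|W_j\|_F^2$ subject to $y_if(x_i)\ge1$ on $S$. All layers are optimized.

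Let the target $F$ and the probe $G$ be fixed networks of this architecture that depend on a fixed number of coordinates. Set $y=\operatorname{sign}F(x)$ and $\epsilon=R(G)$, and rank examples by $yG(x)$. Assume that $FG\ne0$ almost surely, and that $G$ is nonzero at some point on the common boundary of $\{F>0\}$ and $\{F<0\}$. The *linear case* is $F=w^*\cdot x$ and $G=v\cdot x$ as in Section 3.

**Theorem 2** (Threshold for deep networks)**.** *Let $x\sim\mathcal N(0,I_d)$, fix $p$, and let $N\to\infty$ under (1). Here constants may depend on $p,F,G$ and the architecture. With probability tending to one:*

- *(a) If $p>\epsilon$, every network that classifies $S$ correctly has $R(f)\le CdL^2/N$.*
- *(b) If $p<\epsilon$ and $n=0$, every minimum-norm network has $R(f)\ge c$. In the linear case, $R(f)=1/2+o(1)$.*
- *(c) If $p<\epsilon$ and $n\le N/L^8$, then in the linear case every minimum-norm network has $R(f)\approx\min\{1,d/n\}$.*

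Appendix B gives the proof. By part (c), depth does not recover the value of the hard examples. They may outnumber the quota by a power of $N$, and the rate is still that of the quota alone.

**For two layers, stationarity is enough.** Let $f(x)=b_0+\sum_{j\le K}a_j(w_j\cdot x+b_j)_+$. Call $f$ *stationary* if

$$w_j=a_j\sum_{i\in S}\beta_{ij}Z_i\quad\text{for all }j,\text{ with all }\beta_{ij}\ge0.\tag{3}$$

The first-order condition in $w_j$ has this form for any differentiable decreasing margin loss with weight decay. It also holds at every KKT point of the minimum-norm problem. When $b_0$ is omitted, these include the limiting directions of logistic gradient flow once the loss is small (Lyu & Li, 2020).

**Theorem 3** (All stationary two-layer networks)**.** *In the setting of Section 3, let $x\sim\mathcal N(0,I_d)$ and $n=0$. With probability at least $1-C/N$:*

- *(a) If $s\le-C\sqrt{L/M}$, every stationary network of any width has $R(f)\ge1/2-\epsilon$.*
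- *(b) If $s\ge C\sqrt{L/M}$, every stationary network of width $K$ that classifies $S$ correctly has*
$$R(f)\le\Phi\!\left(-\frac{p-\epsilon}{6\epsilon}\right)+\frac{CKdL^2}{(p-\epsilon)N},$$
*where $\Phi$ is the standard normal distribution function.*

Both parts follow from the fact that (3) makes $f$ monotone along every direction that linearly separates $S$ (Appendix C).

**Mistakes alone defeat every learner.** The next result places no restriction on the input distribution or the learning algorithm.

**Theorem 4** (Learning from mistakes)**.** *Let the target and probe be a random pair $(h,g)$ of $\pm1$ classifiers, independent of the inputs, with the same law as $(-g,-h)$ and with $\Pr\{g(x)=h(x)\}>0$. Let $\hat h$ be any randomized function of the list of mistakes $\{(x_i,h(x_i)):g(x_i)\ne h(x_i)\}$. For a fresh input $x$,*
$$\Pr\{\hat h(x)\ne h(x)\mid g(x)=h(x)\}=1/2.$$

*Proof.* Replace $(h,g)$ by $(-g,-h)$. The mistaken inputs stay the same. So do their labels, because $h=-g$ there. Hence $\hat h$ is unchanged. The event $g(x)=h(x)$ is also unchanged, but on it the target label is reversed. The replacement preserves probability, so right and wrong predictions are equally likely on this event. □

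The symmetry holds when $h$ is drawn from a prior invariant under negation, such as a random deep network with symmetric output weights, and $g$ is a posterior draw given a separate training sample. It also holds for a uniformly rotated pair of halfspaces. With Gaussian inputs, the conclusion therefore applies to each fixed pair $(w^*,v)$ for every rotation-equivariant learner. This includes fully connected networks of any depth and width trained by SGD from an isotropic Gaussian first layer (see Ng, 2004). The theorem covers all the mistakes or a random subset of them. It does not cover a subset ranked by the probe's confidence.

## 6 DIAGNOSTICS AND SUBSET INTERVENTIONS

**The two interventions move the margin in opposite directions.** For Gaussian inputs, the full class means are $\pm\sqrt{2/\pi}\,w^*$. The margin retention measured by Anonymous (2027) is therefore proportional to $\mu(\theta)=\mathbb E[A\mid v\cdot Z\le t_p]$, where $t_p$ is the population $p$-quantile of $v\cdot Z$.

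**Proposition 1.** *For Gaussian inputs and fixed $p\in(0,1)$, we have $0<\mu(\theta)<\mathbb EA$, and $\mu$ is strictly increasing in $\theta$.*

The selected means thus never invert. Improving the probe always lowers their margin, yet by Theorem 2 it takes the network from chance to the full-data rate as $\epsilon$ crosses $p$. Mixing in random examples raises the margin, and it also lowers the risk, to order $d/n$. These are the two sign patterns observed on CIFAR-10.

A further comparison in those experiments is consistent with Theorem 1(a). Training on 2,500 random and 2,500 hard examples gave $58.45\pm4.73\%$ accuracy, while 2,500 random examples alone gave $61.67\pm1.04\%$ (Anonymous, 2027, Table 6). The hard examples brought no visible gain. This agreement is qualitative, since those experiments have ten classes.

**Either the subset or the learner can be repaired.**

**Corollary 1.** *In the setting of Section 3 with $n=0$:*

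- *(a) Let $\epsilon\le1/4$ and $4dL^{C_0}\le m\le2\epsilon N$. Keep the $m$ hardest examples of a random subpool of size $\lfloor m/(2\epsilon)\rfloor$. Then $R(\hat w)\le C\epsilon dL/m$ with probability at least $1-C/m$.*
- *(b) Let $s\ge-c$. Among unit vectors with $w\cdot Z_i\ge0$ on $H$, choose one closest to $v$. Its risk is at most $CdL/N$ with probability at least $1-C/N$.*

Part (a) improves on the random-sampling rate $d/m$ by a factor $O(\epsilon L)$, including at budgets where top-loss selection collapses. Part (b) shows that just below the threshold the hard examples still support the full-data rate, provided the learner is given the probe. Appendix D proves both results of this section.

## 7 DISCUSSION AND CONCLUSION

In these models, the quality of a top-loss subset is decided by whether it reaches beyond the probe's mistakes. A fixed positive share of correctly classified hard examples preserves the full-data rate. If the subset stops a fixed share short of them, margin maximization tilts against the probe's error as far as the random quota permits. This suggests a diagnostic that needs no feature space or retraining: the fraction of the hard set that the probe classifies correctly.

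**Limitations.** Our models are binary and noiseless, so the results complement the noisy-mixture threshold of Anonymous (2027) rather than imply it. The logarithmic exponents are large and unoptimized. The lower bounds assume a probe independent of the pool. Theorem 2 concerns fixed bias-free architectures and, in its lower bounds, global minimizers. Its constant in (a) can grow at least exponentially with width. We do not prove that this mechanism causes the failure of ResNets on images.

## A PROOF OF THEOREM 1

We use the coordinates of (2). Apart from Lemma 3, every probabilistic statement below fails with probability at most $C/N$.

### A.1 Preliminaries

We use three published facts.

**(F1) Marginals** (Lovász & Vempala, 2007; Klivans et al., 2009). Every orthogonal marginal of $x$ of dimension at most three has density between $c\,\mathbf 1\{|z|\le c\}$ and $Ce^{-c|z|}$.

Integrating over the disagreement wedges gives $c|w-e_1|\le R(w)\le C|w-e_1|$ for unit $w$. In particular, $c\tau\le\epsilon\le C\tau$. There is also a constant $c_1>0$ with the following property. If $\Gamma$ is the coordinate of $Z$ along any unit vector orthogonal to $e_1,e_2$, then $(A,B,\Gamma)$ has density at least $c$ on $(0,2c_1]\times[-2c_1,2c_1]^2$.

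**(F2) Relative VC bound** (Boucheron et al., 2005, Section 5). Take $j\le N$ independent identically distributed points and a class of sets of VC dimension $V\ge1$. With probability $1-N^{-2}$, the number of points in every set $E$ of the class is within $C(\sqrt{j\Pr(E)VL}+VL)$ of $j\Pr(E)$.

Fix $D=CdL$ so large that every intersection $E$ of at most six halfspaces with $\Pr(E)\ge D/N$ contains at least $N\Pr(E)/2$ of the $Z_i$.

**(F3) Restricted isometry** (Adamczak et al., 2011, equation (3.6)). Let $k=\lfloor cd/L^2\rfloor$. Under (1), independent isotropic log-concave vectors $\xi_1,\dots,\xi_N$ in dimension $d$ or $d-2$ satisfy, with probability $1-N^{-2}$,

$$\tfrac d2|\lambda|^2\le\Big|\sum_i\lambda_i\xi_i\Big|^2\le2d|\lambda|^2\quad\text{for all $2k$-sparse }\lambda.$$

Changing signs preserves this property. It therefore holds for the $Z_i$ and, for a fixed probe, for their projections onto $\{e_1,e_2\}^\perp$. Splitting an index set $J$ into blocks of size $k$ gives

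$$\sum_{i\in J}(u\cdot Z_i)^2\le C(d+|J|L^2)\,|u|^2\quad\text{for all }J\text{ and }u.\tag{4}$$

**The cutoff.** Let $\Psi$ be the distribution function of $v\cdot Z$, so that $\Psi(0)=\epsilon$. By (F1), its density is at most $C$. It is at least $c$ at each $t'$ with $|t'|\le c\theta$, because the half-line $\{A>0,\ v\cdot Z=t'\}$ in the $(A,B)$-plane starts at $(0,t'/\sin\theta)$, near the origin. By (F2), the empirical cutoff satisfies

$$|\Psi(t)-p|\le C\big(\sqrt{pVL/N}+VL/N\big).\tag{5}$$

Here $V=1$ for a fixed probe and $V=d+1$ for a probe computed from the pool. Put $\zeta=C\sqrt{VL/M}$. Then $\min\{1,\Psi(t)/\epsilon-1\}$ is within $\zeta$ of $s$. The two density bounds give a constant $c_2\in(0,1]$ such that

$$\sigma/s\ge c_2\quad\text{if }|s|\ge2\zeta,\qquad\qquad\sigma_\pm\le C(s_\pm+\zeta)\quad\text{if }s_\pm\le c.\tag{6}$$

**Lemma 1** (Correcting a few constraints)**.** *For a fixed probe, every index set $I$ with $|I|\le k$ and every $b\in\mathbb R^I$ admit a vector $u\perp e_1,e_2$ with*
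$$u\cdot Z_i=b_i\ \ (i\in I),\qquad|u\cdot Z_i|\le2|b|/\sqrt k\ \ (i\notin I),\qquad|u|\le|b|\sqrt{2/d}.$$

*Proof.* Let $\Xi$ have the projected $Z_i$ as columns. Given $\lambda\in\mathbb R^N$, split $I^c$ into blocks $T_1,T_2,\dots$ of size $k$, in decreasing order of $|\lambda_i|$. Then $\sum_{j\ge2}|\lambda_{T_j}|\le\|\lambda_{I^c}\|_1/\sqrt k$. By (F3),

$$\sqrt{d/2}\,|\lambda_I|\le|\Xi\lambda_{I\cup T_1}|\le|\Xi\lambda|+\sqrt{2d/k}\,\|\lambda_{I^c}\|_1.$$

Hence $b\cdot\lambda_I\le|b|\sqrt{2/d}\,|\Xi\lambda|+(2|b|/\sqrt k)\|\lambda_{I^c}\|_1$. The right side is the support function of the compact convex set

$$\{\Xi^\top u+z:\ |u|\le|b|\sqrt{2/d},\ z_I=0,\ \|z\|_\infty\le2|b|/\sqrt k\}.$$

This set therefore contains $b$ extended by zeros. □

The lemma is deterministic on the event (F3), so $I$ and $b$ may depend on the data.

### A.2 Upper bounds

**Lemma 2** (What the hard examples constrain)**.** *Let $0<\rho\le c_1/2$, $N\tau\rho^2\ge CD$, and $\sigma\ge-\rho$. Let $w=w_1e_1-\delta e_2+u$ be a unit vector with $u\perp e_1,e_2$ and $w\cdot Z_i\ge\kappa\ge0$ on $H$. Then*
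$$\kappa+|u|+\rho\delta_-\le C\Big(\rho\delta_++\frac D{N\rho}\Big).\tag{7}$$
*If also $\sigma\ge3\rho$, then $|w-e_1|\le CD/(N\rho^2)$.*

*Proof.* Let $\Gamma$ be the coordinate along $u$, or along any direction orthogonal to $e_1,e_2$ if $u=0$. Put $h=\kappa+c_1|u|+2\rho\delta_--3\rho\delta_+$. If $h\le0$, then (7) holds. Otherwise consider the box

$$0<A<\min\{\tau\rho,h\},\qquad-3\rho\le B\le-2\rho,\qquad-2c_1\le\Gamma\le-c_1.$$

A pool point in this box would belong to $H$ by (2) and would have $w\cdot Z<\kappa$. So the box is empty, and (F1) and (F2) give $c\rho\min\{\tau\rho,h\}<D/N$. The hypothesis on $N\tau\rho^2$ forces $h\le CD/(N\rho)$, which is (7).

If $\sigma\ge3\rho$, we may also use $\rho\le B\le2\rho$ without leaving the region (2). Use this range when $\delta\ge0$ and the previous one when $\delta<0$. In both cases $w\cdot Z\le w_1A-\rho|\delta|-c_1|u|$. If $w_1\le0$, this is negative on the whole box with $0<A<\tau\rho$, which contains a pool point. Hence $w_1>0$. The empty-box argument gives $\rho|\delta|+c_1|u|\le CD/(N\rho)$, and the claim follows. □

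Now let $w$ be any unit vector with $w\cdot Z_i\ge0$ on $S$. We use $V=d+1$ in (6), so the probe may depend on the pool.

**The bound from the hard set.** If $s\ge L\sqrt{d/M}$, then (6) allows $\rho=cs$ in the last part of Lemma 2. Therefore

$$R(w)\le CdL/(Ns^2).\tag{8}$$

**The bound using the quota.** We show that $R(w)\lesssim\mathcal E$ for every $s$. Assume $n\ge1$ and set

$$\rho^2=C(s_-^2+D/M)+\sqrt{n/N}.$$

If $\rho>L^{-2}$, then $\mathcal E\gtrsim\min\{1,d/n\}$. Applying (F2) to the quota gives $R(w)\le CdL/n$, which suffices.

Otherwise (6) shows that Lemma 2 applies with this $\rho$. For a large constant $C'$, put

$$\delta_0=C'\Big(\frac{L+d\rho^2}n+\frac D{N\rho^2}\Big).$$

Since $\rho^2\ge\sqrt{n/N}$, we have $\min\{1,\delta_0\}\lesssim\mathcal E$. We may assume that $\delta_0$ is below a small constant. Define

$$J=\{i\in Q:A_i\le c_1\delta_0/2,\ B_i\ge c_1\},\qquad J'=\{i\in Q:A_i\ge c_1,\ |B_i|\le c_1\}.$$

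By (F1) and (F2), the corresponding regions contain at least $cN\delta_0$ and $cN$ pool points. Conditional on the pool, Chernoff's bound for sampling without replacement gives $|J|\ge cn\delta_0$ and $|J'|\ge cn$.

Suppose $\delta>\delta_0$. Then (7) gives $|u|\le C\rho\delta$, while consistency forces $u\cdot Z_i\ge c_1\delta/2$ on $J$. By (4), $|J|\le C\rho^2(d+|J|L^2)$. Since $\rho\le L^{-2}$, it follows that $|J|\le Cd\rho^2$. This contradicts $|J|\ge cn\delta_0$ when $C'$ is large.

Hence $\delta\le\delta_0$, and (7) yields $|\delta|\le C\delta_0$ and $|u|\le C\rho\delta_0$. If $w_1<0$, then $w_1\le-1/2$, and consistency forces $u\cdot Z_i\ge c_1/4$ on $J'$. Now (4) gives $n\le Cd\rho^2\delta_0^2\le Cn\delta_0^3$, which is impossible. Thus $w_1\ge0$ and $R(w)\le C\delta_0$. Together with (8), this proves all the upper bounds.

### A.3 Lower bounds

The probe is now fixed, so $\zeta=C\sqrt{L/M}$, and (F1) gives $\max_i(A_i+|B_i|)\le CL$. Let $\kappa>0$ be the margin of $\hat w$. The optimality conditions say that $\kappa\hat w$ is a convex combination of the *support vectors*, the $Z_i$ with $i\in S$ and $\hat w\cdot Z_i=\kappa$.

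**Lemma 3** (Tilting creates margin)**.** *Fix $\delta,\rho\in(0,1]$ with $n\delta\le L^{-4}\max\{1,d\rho^2\}$. With probability $1-C/L$, we have $\kappa\ge\delta\rho/4$ whenever either*

- *(i) $\sigma\le-\rho$, or*
- *(ii) $\sigma\le\rho$ and $N\min\{\delta,\tau\}\rho^2\le dL^{-4}$.*

*Proof.* Put $b_i=(\delta\rho-A_i+\delta B_i)_+$ and $I=\{i\in S:b_i>0\}$. An index in $I\cap H$ has $-\rho<B_i<\sigma$, so there is none in case (i). In case (ii), it satisfies

$$|B_i|\le\rho,\qquad A_i\le2\rho\min\{\delta,\tau\},\qquad b_i\le2\delta\rho.$$

The expected number of pool points in this fixed rectangle is at most $CdL^{-4}$.

For a quota point, (F1) gives $\Pr\{b_i>0\}\le C\delta$ and $\mathbb Eb_i^2\le C\delta^3$. If $d\rho^2\le1$, then $I\cap Q$ is empty with probability $1-CL^{-4}$. Otherwise its expected size is at most $CdL^{-4}$, and $\mathbb E\sum_{i\in Q}b_i^2\le Cd\rho^2\delta^2L^{-4}$. In either case, Markov's inequality gives, with probability $1-C/L$,

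$$|I|\le CdL^{-3}\le k,\qquad\sum_{i\in I}b_i^2\le Cd\rho^2\delta^2L^{-3}\le k\rho^2\delta^2/16.$$

Take $u$ from Lemma 1. The vector $e_1-\delta e_2+u$ has norm at most $2$, and its inner product with every $Z_i$, $i\in S$, is at least $\delta\rho/2$. □

**Lemma 4** (Bounds away from the threshold)**.** *We have $R(\hat w)\gtrsim d/N$. If $\sigma\le-L^{-7}$, then also $R(\hat w)\gtrsim\min\{1,d/n\}$.*

*Proof.* Let $T$ be the whole pool for the first claim and $Q$ for the second. Put $\gamma=L^{-7}$. In both cases $B_i\le-\gamma$ on $S\setminus T$. Suppose that

$$|\hat w-e_1|\le\eta:=L^{-30}\min\{1,d/|T|\}.$$

The first coordinate of the optimality condition gives $\kappa\le2\max_iA_i\le CL$.

By (4), at most $CdL^{-20}$ indices have $|(\hat w-e_1)\cdot Z_i|>L^{10}\eta$. Every other support vector has $|A_i-\kappa|\le L^{10}\eta$. By (F1) and (F2) for intervals, at most $C(|T|L^{10}\eta+L)\le CdL^{-20}$ indices of $T$ satisfy this inequality. The set $I$ of support vectors in $T$ thus has size at most $CdL^{-20}$.

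Apply Lemma 1 with $b_i=B_i+\gamma$ on $I$. Here $2|b|/\sqrt k\le CL^{-8}\le\gamma/2$. The vector $z=-e_2+u$ is orthogonal to $e_1$, has norm at most $2$, and satisfies $z\cdot Z_i\ge\gamma/2$ on every support vector. Consequently

$$\gamma/2\le\kappa\,\hat w\cdot z=\kappa\,(\hat w-e_1)\cdot z\le CL\eta,$$

a contradiction. □

**Choosing the tilt.** Let $\mathcal T$ be the rate claimed in part (a) or (b) of Theorem 1. Set

$$\delta=L^{-9}\mathcal T,\qquad\rho_0^2=\frac{d}{L^4N\min\{\delta,\tau\}},\qquad\rho=\max\{\rho_0,\ c_2s_-\}.$$

Note that $\rho_0\ge cL^{-2}\sqrt{d/M}\ge L\zeta$ by (1).

If $\rho_0>L^{-7}$, then $N\min\{\delta,\tau\}<dL^{10}$. Since $N\tau\ge cM>dL^{10}$, we get $\mathcal T\lesssim d/N$, and Lemma 4 finishes the proof. If $c_2s_->L^{-7}$, then $\sigma\le-L^{-7}$ by (6). Lemma 4 again suffices, because $\mathcal E\le\min\{1,4d/n\}$.

It remains to treat $\rho\le L^{-7}$. We check the hypotheses of Lemma 3. From $\mathcal T\le\mathcal E$ and $d\sqrt{n/N}\le n\mathcal T/2+d^2/(2N\mathcal T)$, we obtain

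$$n\mathcal T\le2+2ds_-^2+\frac{2d^2}M+\frac{d^2}{N\mathcal T}\le C(1+L^4d\rho^2).$$

Thus $n\delta\le L^{-4}\max\{1,d\rho^2\}$. If $\rho>\rho_0$, then (6) gives $\sigma\le-\rho$, which is case (i).

Suppose instead that $\rho=\rho_0$. Then $s_+\le C\rho_0/L$. In part (a) this follows from the assumption on $s$, and in part (b) from $s^2\le d/(N\mathcal T)\le L^{-5}\rho_0^2$. So (6) gives $\sigma\le\rho$, and case (ii) holds by the definition of $\rho_0$. In both cases $\kappa\ge\delta\rho/4$.

Finally, apply Lemma 2 to $\hat w$ with width $\rho'=L^6\rho\le1/L$. Its hypotheses hold because $N\tau\rho'^2\ge dL^8$ and $\sigma_-\le C\rho\le\rho'$. Moreover $D/(N\rho')\le C\delta\rho/L$. Writing $\hat\delta=-\hat w\cdot e_2$, inequality (7) gives

$$\delta\rho/4\le CL^6\rho\,\hat\delta_++C\delta\rho/L.$$

Hence $R(\hat w)\ge c\hat\delta\ge cL^{-15}\mathcal T$. □

## B PROOF OF THEOREM 2

All statements hold with probability tending to one, uniformly over the networks considered.

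**Norms.** Put $\|f\|=\prod_j\|W_j\|_F$, which bounds the Lipschitz constant of $f$. Rescaling the layers and applying the AM–GM inequality shows that a minimum-norm network also minimizes $\|f\|$. A linear function $w\cdot x=(w\cdot x)_+-(-w\cdot x)_+$ has a representation with $\|f\|\le C|w|$.

**Sampling.** The architecture has $O(d)$ weights, so its threshold sets have VC dimension $O(d\log d)$ (Bartlett et al., 2019). Combine these sets with finitely many fixed sets by a fixed Boolean formula. By (F2), any resulting set that contains no pool point has probability at most $CdL^2/N$.

For a network $f$, let $\Pi$ project onto the span $U$ of the rows of $W_1$ and the coordinates used by $F$ and $G$. The dimension of $U$ is bounded, and $f,F,G$ depend only on $\Pi x$. A cube in $U$ with fixed side length and bounded center has Gaussian measure bounded below. Its preimage is an intersection of boundedly many halfspaces. By (F2), every such cube contains some $\Pi x_i$, simultaneously for all $U$. We call this the *cube property*.

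**Part (a).** Choose a fixed $t_0>0$ with $\Pr\{yG\le t_0\}<p$. All pool points with $yG\le t_0$ are then retained. By homogeneity, whether $f$ errs depends only on the direction of $\Pi x$, which is independent of $|\Pi x|$. Also $|\Pi x|\le t_0/\|G\|$ implies $yG\le t_0$. Therefore

$$\Pr\{f\text{ errs},\ yG\le t_0\}\ge R(f)\Pr\{|\Pi x|\le t_0/\|G\|\}\ge cR(f).$$

The event on the left contains no pool point, so $R(f)\le CdL^2/N$.

**Part (b), general case.** The cutoff lies in $[-t_1,-t_0]$ for fixed $0<t_0<t_1$. Thus $-G/t_0$ is feasible, and every minimum-norm network has $\|f\|\le\Lambda:=\|G\|/t_0$.

Let $x_0$ be a common boundary point with $G(x_0)\ne0$, supported on the coordinates used by $F$ and $G$. Exchanging the labels if necessary, assume $G(x_0)<0$. Rescale $x_0$ so that $G(x_0)<-2t_1$. Within distance $1/(4\Lambda)$ of $x_0$ there are two cubes in $U$ of fixed side length, one inside $\{F>0,\ G<-t_1\}$ and one inside $\{F<0\}$. The first contains the projection of a retained positive example, where $f\ge1$. Hence $f\ge1/2$ throughout the second, and $R(f)\ge c$.

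**Part (b), linear case.** Here $\sigma\to\sigma_p<0$, the population cutoff. Let $a=\sigma_pe_2$, the corner of the selected region in the $(A,B)$-plane. By the cube property, retained positive examples project arbitrarily close to $a$, and retained negative ones to $-a$. The Lipschitz bound gives

$$f(a)\ge1-o(1),\qquad-f(-a)\ge1-o(1).$$

Let $f'(x)=f(x_2e_2)$, obtained by deleting all columns of $W_1$ except the second. Every retained example has $B_i\le\sigma$, so homogeneity gives $y_if'(x_i)\ge1-o(1)$. Thus $(1+o(1))f'$ is feasible, and minimality forces $|W_1e_2|\ge(1-o(1))\|W_1\|_F$. It follows that

$$\mathbb E(f(x)-f'(x))^2\le\Lambda^2\big(1-|W_1e_2|^2/\|W_1\|_F^2\big)=o(1).$$

Now $|f'(x)|\ge c|x_2|$, and the sign of $f'$ is that of $-x_2$, which is independent of $y$. Hence $R(f)=1/2+o(1)$.

**Part (c).** The upper bound is (F2) applied to the quota. For the lower bound, use Lemma 3(i) with $\rho=\min\{1,|\sigma_p|/2\}$ and $\delta=L^{-5}\min\{1,d/n\}$. Some linear separator has margin at least $c\delta$, so $\|f\|\le\Lambda:=C/\delta$.

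Write $x'=x-x_1e_1$ and $h=\min\{\tau,1/(2\Lambda)\}$. The set

$$\{0<x_1\le h,\ \ x_2\le\sigma_p-2,\ \ f(x')<1/2\}$$

contains no pool point, because such a point would be a retained positive example with $f(x)<1$. Since $x_1$ and $x'$ are independent,

$$\Pr\{x_2\le\sigma_p-2,\ f(x')<1/2\}\le\frac{CdL^2}{Nh}\le\frac{C\max\{d,n\}L^7}N=o(1).$$

So $f(x')\ge1/2$ with probability at least $c$. For these $x'$, the network errs whenever $-1/(2\Lambda)<x_1<0$. Therefore $R(f)\ge c/\Lambda\ge cL^{-5}\min\{1,d/n\}$. □

## C PROOF OF THEOREM 3

Suppose $z\cdot Z_i\ge0$ for all $i\in S$. By (3),

$$a_j\,w_j\cdot z=a_j^2\sum_i\beta_{ij}\,z\cdot Z_i\ge0.$$

Every term of $f$, and hence $f$ itself, is therefore nondecreasing along $z$ on all of $\mathbb R^d$.

**Part (a).** By (6), the cutoff is negative, so we may take $z=-v$. Let $v\cdot x>0$, and let $\bar x=x-2(v\cdot x)v$ be its reflection. Then $f(x)\le f(\bar x)$, so $f$ disagrees with the probe on at least one of $x$ and $\bar x$. Reflection preserves Gaussian measure. The disagreement probability is thus at least $1/2$, and $R(f)\ge1/2-\epsilon$.

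**Part (b).** By (5), $\Psi(t)-\epsilon\ge0.9(p-\epsilon)$. The density of $v\cdot Z$ is at most $\sqrt{2/\pi}$, so $t\ge t_0:=1.1(p-\epsilon)$. For Gaussian inputs $\theta=\pi\epsilon$, and hence

$$\sigma_0:=t_0/\sin\theta\ge(p-\epsilon)/(3\epsilon).$$

Take $z=e_1$ and condition on $(y,x_2,\dots,x_d)$. Then $B$ is fixed and $A$ is half-normal. By monotonicity, the values of $A$ at which $f$ errs form an initial interval of $(0,\infty)$. So do the values with $v\cdot Z\le t_0$. When $B\le\sigma_0/2$, the second interval contains $(0,t_0/2]$ and has probability at least $c(p-\epsilon)$. The intersection of two nested events has probability at least the product of their probabilities. Therefore

$$\Pr\{f\text{ errs},\ v\cdot Z\le t_0\}\ge c(p-\epsilon)\Pr\{f\text{ errs},\ B\le\sigma_0/2\}.$$

The event on the left contains no pool point. We may assume $Kd\le N$, since otherwise the claim is trivial. Width-$K$ networks then have VC dimension $O(KdL)$ (Bartlett et al., 2019). By (F2) and a union bound over $K$, the left side is at most $CKdL^2/N$. Dividing by $c(p-\epsilon)$ and adding $\Pr\{B>\sigma_0/2\}=\Phi(-\sigma_0/2)$ proves the bound. □

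## D PROOFS FOR THE INTERVENTIONS

**Proof of Proposition 1.** The variables $A$ and $B$ are independent, and $B$ is standard normal. Given $A=a$, an example is retained with probability

$$q_\theta(a)=\Phi\big((t_p-a\cos\theta)/\sin\theta\big).$$

This is strictly decreasing in $a$, so $0<\mu(\theta)<\mathbb EA$.

Let $\theta_1<\theta_2$. The two arguments of $\Phi$ are affine in $a$, and the first decreases faster. Hence $q_{\theta_1}-q_{\theta_2}$ changes sign once, from positive to negative, at some $a_0$. Both functions have expectation $p$, so

$$p\,\big(\mu(\theta_1)-\mu(\theta_2)\big)=\mathbb E\big[(A-a_0)\big(q_{\theta_1}(A)-q_{\theta_2}(A)\big)\big]<0.\qquad□$$

**Proof of Corollary 1.** For (a), the subpool is an independent sample of size $N'\in[m/(4\epsilon),\,m/(2\epsilon)]$. It satisfies (1) and has $s=1$, so (8) applies.

For (b), the vector $e_1$ is feasible. The chosen vector $w=w_1e_1-\delta e_2+u$ therefore has $w\cdot v\ge\cos\theta$, that is, $w_1-\tau\delta\ge1$. Hence $\delta\le0$ and $w_1\ge0$. If the constant in $s\ge-c$ is small enough, (6) allows $\rho=c_1/2$ in Lemma 2. Then (7) gives $|u|+|\delta|\le CD/N$, and so $R(w)\le CdL/N$. □
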